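# A Modified Fischer–Burmeister Newton Method Converges Globally and Superlinearly on Every Solvable Monotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima introduced a perturbed Newton direction for the Fischer–Burmeister equation of a monotone complementarity problem. Their convergence theorem needs an accumulation point, and their superlinear rate needs BD-regularity. We keep their direction and remove both hypotheses for linear problems. First, their unchanged algorithm drives the residual to zero on every solvable monotone linear problem. With one additional line search test, it does so on every feasible problem with a continuously differentiable monotone mapping. Next, we introduce a new stepsize rule and take the perturbation proportional to a suitable power of the residual. On every solvable monotone linear problem, and from every starting point, the iterates then converge to a solution and the residuals converge with any prescribed Q-order below two. The solution set may be unbounded, and all solutions may be degenerate. For monotone nonlinear problems with a locally Lipschitz Jacobian, we obtain any Q-order below 4/3, provided that a local error bound holds at an accumulation point.

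## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable and monotone. We consider the complementarity problem

$$\text{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0,$$

and denote its solution set by $S$. The problem is called linear if $F$ is affine. It is feasible if some $x\ge0$ satisfies $F(x)\ge0$, and strictly feasible if both inequalities can be made strict. With the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [8], put

$$\Phi_i(x)=\phi(x_i,F_i(x)),\qquad \theta(x)=\tfrac12\|\Phi(x)\|^2 .$$

Then $S$ is the zero set of $\Phi$, and $\theta$ is continuously differentiable.

A standard approach applies a generalized Newton method to $\Phi(x)=0$ with a line search on $\theta$ [5, 12]. Yamashita and Fukushima [19] perturbed the Newton matrix so that the linear system is always solvable and always yields a descent direction. They proved that accumulation points are solutions. They also proved superlinear convergence to a BD-regular solution, that is, one at which all limiting Jacobians of $\Phi$ are nonsingular.

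This leaves two gaps. The level sets of $\theta$ can be unbounded for a monotone problem, so the existence of an accumulation point is not assured. Moreover, BD-regularity forces the solution to be isolated. The last section of [19] reports fast convergence on an example where BD-regularity fails, and relates it to Fischer's result for nondegenerate linear problems [9]. Here a solution is degenerate if $x_i=F_i(x)=0$ for some $i$.

Later work addressed these gaps with different algorithms. Tikhonov regularization [17], separating hyperplanes [15] and smoothing [11] improve the global behavior, but the fast local rates in those papers need regularity or nondegeneracy. Dan, Yamashita and Fukushima [4] obtained superlinear convergence at degenerate, nonisolated solutions by combining a proximal point method with identification of the active indices. Other methods for such solutions solve constrained subproblems [2, 7, 13] or, for polyhedral projection, move to an extreme point [6]. Path-following methods can be polynomial [3], and superlinear on degenerate linear problems as well [16]. For descent on $\theta$, Ueda and Yamashita [18] bounded the number of iterations needed to make $\nabla\theta$ small, with a better bound for uniform $P$-functions.

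We show that the direction of [19] needs none of these devices. Only the stepsize has to be chosen with more care. The results are as follows.

1. On every solvable monotone linear problem, the unchanged algorithm of [19] satisfies $\Phi(x^k)\to0$. With an extra line search test, which is vacuous for affine $F$, this holds on every feasible monotone problem (Theorem 3.1).

2. For solvable linear problems and sufficiently small perturbations, the iteration count has a bound that depends on the problem only through the norms of $(x,F(x))$ at the starting point and at a solution (Theorem 3.2).

3. With a new stepsize rule and suitable parameters, the iterates converge on every solvable monotone linear problem, and the residuals have any prescribed Q-order below two. If $F'$ is locally Lipschitz and a local error bound holds at an accumulation point, the same is true in the nonlinear case for any order below $4/3$ (Theorem 4.3).

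The third result is the main one. To our knowledge, it is the first of its kind for a descent method on $\theta$ that solves one linear system per iteration and uses neither smoothing nor an estimate of the active set. We prove it for the new stepsize rule only, and not for the Armijo rule of [19].

The idea is to stop slightly short of the unit step, a device familiar from interior-point methods. Since $\phi$ is convex and positively homogeneous, an index that has once obstructed a step then leaves a lasting trace in the iterate. This trace prevents the index from obstructing infinitely often.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $D_a$ is the diagonal matrix with diagonal $a$. For $u\in R^2$ we put $u^\perp=(-u_2,u_1)$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The positive constants $c$ and $C$ may change from line to line. Until Assumption 4.1, and unless stated otherwise, they depend only on the numerical parameters of the algorithms and on an upper bound for the perturbation $\sigma$ defined below.

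## 2. Preliminaries

This section describes the direction of [19], with signs reversed so that the coefficients are nonnegative, and proves three elementary lemmas.

Fix $x\notin S$, and put $y=F(x)$, $z=(x,y)$ and $\delta=\|\Phi(x)\|$. For each $i$, let $z_i=(x_i,y_i)$ and $r_i=\|z_i\|$. Choose a unit vector $u_i\in R^2$ with $z_i=r_iu_i$; any unit vector is allowed if $r_i=0$. Define

$$(a_i,b_i)=(1,1)-u_i,\qquad \alpha_i=a_i+b_i-1 .$$

Direct calculation gives $a_i,b_i\in[0,2]$ and

$$\Phi_i=-(a_ix_i+b_iy_i)=\alpha_ir_i,\qquad \alpha_i^2=2a_ib_i,\qquad \max\{a_i,b_i\}\ge1-1/\sqrt2 . \tag{1}$$

If $a_i\le b_i$, then (1) and $(1-b_i)^2\le2a_i$ imply

$$x_i\ge y_i,\qquad a_i\asymp\alpha_i^2,\qquad |1-b_i|\lesssim|\alpha_i|,\qquad |y_i|\lesssim|\Phi_i| . \tag{2}$$

All componentwise arguments below are symmetric under the exchange of $(x_i,a_i)$ with $(y_i,b_i)$, so we treat only one of the two cases. With $H=-(D_a+D_bF'(x))$, we have $\nabla\theta(x)=H^T\Phi(x)$.

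Fix $\varepsilon\in(0,1-1/\sqrt2)$. Fix also a continuous nondecreasing function $\sigma(\cdot)$ with $\sigma(0)=0$ and $\sigma(s)>0$ for $s>0$. We abbreviate $\sigma=\sigma(\theta(x))$.

**Definition 2.1** *[19] Let $\tau_i=1$ if $a_i<\varepsilon$, let $\tau_i=0$ if $b_i<\varepsilon$, and let $\tau_i\in[0,1]$ be arbitrary otherwise. Put $\bar a_i=\tau_i\sigma/b_i$ and $\bar b_i=(1-\tau_i)\sigma/a_i$, where $0/0=0$. A modified Newton direction at $x$ is a vector $d$ such that $\dot z=(\dot x,\dot y)=(d,F'(x)d)$ satisfies*

$$(a_i+\bar a_i)\dot x_i+(b_i+\bar b_i)\dot y_i=\Phi_i,\qquad i=1,\dots,n. \tag{3}$$

The coefficients in (3) are positive and $F'(x)$ is positive semidefinite, so the system has a unique solution. Moreover,

$$\bar a_ib_i+a_i\bar b_i=\sigma,\qquad 0\le\bar a_i,\bar b_i\le\sigma/\varepsilon . \tag{4}$$

Put $h=Hd$ and $g=\Phi+h$. Then

$$g_i=\bar a_i\dot x_i+\bar b_i\dot y_i=-a_i(x_i+\dot x_i)-b_i(y_i+\dot y_i),\qquad |g_i|\lesssim\sigma\|\dot z_i\| . \tag{5}$$

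Let $\Delta=-\nabla\theta(x)^Td=\|h\|^2-h^Tg$. As in [19, Lemma 3.1], (4) gives

$$\Delta=\sum_i\Delta_i+\sigma\,\dot x^T\dot y\ \ge\ \sum_i\Delta_i,\qquad \Delta_i=h_i^2+a_i\bar a_i\dot x_i^2+b_i\bar b_i\dot y_i^2 . \tag{6}$$

Since $\Delta=-\Phi^Th$, it follows that $\|h\|^2\le\Delta\le\delta^2$. Hence the model

$$m(t)=\tfrac12\|\Phi+th\|^2=\theta(x)-t\Delta+\tfrac12t^2\|h\|^2$$

satisfies

$$(1-t)^2\theta(x)\le m(t)\le\theta(x)-\tfrac12t\Delta,\qquad 0\le t\le1 . \tag{7}$$

**Lemma 2.1** *For every $i$,*

$$\sigma\alpha_i^2\|\dot z_i\|^2\lesssim\Delta_i,\qquad \sigma^2\|\dot z_i\|^2\lesssim\Phi_i^2+\Delta_i,\qquad \alpha_i^2\Phi_i^2\lesssim\Delta_i .$$

*In particular, $\Delta>0$.*

**Proof.** If $a_i,b_i\ge\varepsilon$, then $\Delta_i\gtrsim h_i^2+\sigma\min\{\dot x_i^2,\dot y_i^2\}$. Since $h_i=-a_i\dot x_i-b_i\dot y_i$, this gives $\Delta_i\gtrsim\sigma\|\dot z_i\|^2$. If $a_i<\varepsilon$, then

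$$a_i\bar a_i\asymp\sigma\alpha_i^2,\qquad |\dot y_i|\lesssim|h_i|+a_i|\dot x_i|,\qquad \sigma|\dot x_i|=b_i|g_i|\lesssim|\Phi_i|+|h_i| . \tag{8}$$

The first two inequalities follow in both cases. The third follows from the first and from $|\Phi_i|\lesssim|h_i|+\sigma\|\dot z_i\|$. □

The next lemma measures the error made in linearizing $\phi$.

**Lemma 2.2** *Let $z'=(x',y')=r'u'\in R^2$, where $r'\ge0$ and $\|u'\|=1$. Put $B=r'-u_i^Tz'$, so that $\phi(z')=-(a_ix'+b_iy')+B$. For every $\mu\ge0$:*

**(a)** $0\le B\le(u'-u_i)^T(z'-\mu z_i)$.

**(b)** *If $\|z'-\mu z_i\|<\mu r_i/2$, then $B\le((u_i^\perp)^Tz')^2/(\mu r_i)$.*

**Proof.** For (a), note that $B=(u'-u_i)^Tz'$ and $(u'-u_i)^Tz_i\le0$. For (b), note that $B=((u_i^\perp)^Tz')^2/(r'+u_i^Tz')$, and that both terms of the denominator exceed $\mu r_i/2$. □

The last lemma is a bound on scaled projections, of a type known from interior-point theory; compare [14]. We include a proof.

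**Lemma 2.3** *Let $M$ be positive semidefinite, not necessarily symmetric. There is a constant $\chi$, depending on $M$, such that*

$$\|D_P\xi\|+\|D_QM\xi\|\le\chi\,\|(D_P+D_QM)\xi\|$$

*for all $\xi\in R^n$ and all $P,Q\ge0$ with $\max\{P_i,Q_i\}=1$ for every $i$.*

**Proof.** It suffices to treat a fixed set of indices with $Q_i=1$. Put $(w_i,s_i)=(\xi_i,(M\xi)_i)$ for these indices, and exchange the two entries for the others. Then $(w,s)$ ranges over a subspace $L$ on which $w^Ts\ge0$. We must show that $\|s\|=O(\|Dw+s\|)$, uniformly over diagonal matrices $D$ with entries in $[0,1]$.

If this fails, there are sequences with $s^k\to\bar s\ne0$ and $D_kw^k+s^k\to0$. Let $I$ be the support of $\bar s$. For $i\in I$ and large $k$, the entry $w_i^k$ has the sign opposite to $\bar s_i$, and $|w_i^k|\ge|\bar s_i|/2$.

The linear map $(w,s)\mapsto(w_I,s)$ on $L$ has a linear right inverse on its range. So there is $\tilde w^k$ with $(\tilde w^k,s^k)\in L$, $\tilde w_I^k=w_I^k$ and $\|\tilde w^k\|=O(\|w_I^k\|)$. For large $k$ this gives the contradiction

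$$0\le(\tilde w^k)^Ts^k\le\Big(-\tfrac12\min_{i\in I}|\bar s_i|+o(1)\Big)\|w_I^k\|<0 .\qquad\square$$

## 3. Global convergence without bounded level sets

For a modified Newton direction $d$ at $x$, and for $t>0$, define

$$\kappa_1(t)=\frac{1+\|z\|}{t}\,\|F(x+td)-F(x)-tF'(x)d\| .$$

This quantity tends to zero with $t$.

**Algorithm 1.**

Step 1: Choose $x^0\in R^n$, $\rho\in(0,\frac12)$ and $\beta\in(0,1)$. Put $k=0$.

Step 2: Stop if $x^k\in S$.

Step 3: Compute a modified Newton direction $d^k$ at $x^k$.

Step 4: Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying

$$\theta(x^k+td^k)\le\theta(x^k)+\rho t\,\nabla\theta(x^k)^Td^k\quad\text{and}\quad\kappa_1(t)\le1 .$$

Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 2.

If $F$ is affine, then $\kappa_1\equiv0$ and this is exactly Algorithm 1 of [19]. In convergence statements we assume that the algorithm does not stop. We write $\delta_k$, $\sigma_k$ and $\Delta^k$ for the values at $x^k$. Each step satisfies

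$$\theta(x^k)-\theta(x^{k+1})\gtrsim t_k\Delta^k,\qquad \kappa_1(t_k)\le1 . \tag{9}$$

We control the growth of the iterates through the quadratic form

$$W_\sigma(w)=\tfrac\sigma2\|w\|^2+w_x^Tw_y,\qquad w=(w_x,w_y)\in R^{2n}.$$

Attouch and Svaiter [1] used a Lyapunov function of this form for a regularized Newton flow.

**Lemma 3.1** *Let $x^*\ge0$, $y^*=F(x^*)\ge0$ and $z^*=(x^*,y^*)$. For $0\le t\le1$,*

$$W_\sigma(z+t\dot z-z^*)\le W_\sigma(z-z^*)+t\Big[(x^*)^Ty^*-\frac\sigma2\|\dot z\|^2+C\Big(\sigma^2\|\dot z\|^2+\frac\Delta\sigma+\frac{\|z^*\|\sqrt\Delta}{\sigma^{3/2}}\Big)\Big].$$

**Proof.** Put $w=z-z^*$, $z^+=z+\dot z$ and $e=z^+-z^*$. Expansion gives

$$W_\sigma(w+t\dot z)=W_\sigma(w)+t(\sigma e^T\dot z+e_x^Te_y)-t\,w_x^Tw_y-t(1-t)\dot x^T\dot y-t(1-\tfrac t2)\sigma\|\dot z\|^2 .$$

By monotonicity, $w_x^Tw_y\ge0$ and $\dot x^T\dot y\ge0$. Fix an index $i$, put $s=(\Delta_i/\sigma)^{1/2}$, and drop the subscript $i$. By (6) and the Cauchy–Schwarz inequality, it suffices to prove

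$$T:=\sigma e^T\dot z+e_xe_y-x^*y^*\ \lesssim\ \sigma^2\|\dot z\|^2+s^2+\|z^*\|s/\sigma . \tag{10}$$

If $a,b\ge\varepsilon$, then $|\alpha|\gtrsim1$. By (3) and Lemma 2.1, $r\lesssim|\Phi|\lesssim\|\dot z\|\lesssim s$. Thus $\|z^+\|\lesssim s$, and (10) follows.

Suppose that $a<\varepsilon$. By (2), (8) and Lemma 2.1,

$$|h|,\ |\alpha\dot x|,\ |\dot y|,\ |\alpha\Phi|\lesssim s,\qquad |y|\lesssim|\Phi|\lesssim s+\sigma|\dot x| .$$

Equation (5) reads $ax^++by^+=-\sigma\dot x/b$. Therefore

$$T=-\frac ab\,x^+(x^+-x^*)+\sigma(1-b^{-2})\dot x\,(x^+-x^*)+\sigma(y^+-y^*)\dot y-x^+y^* .$$

We bound the four terms in turn.

- The first is at most $(a/b)x^+x^*\lesssim\alpha^2(r+|\dot x|)x^*\lesssim sx^*$.
- The second is at most $C\sigma|\alpha\dot x|(r+|\dot x|+x^*)\lesssim\sigma|\dot x|(|\Phi|+s)+sx^*\lesssim\sigma^2\dot x^2+s^2+sx^*$.
- The third is at most $C(|\Phi|+s+y^*)s\lesssim\sigma^2\dot x^2+s^2+sy^*$.
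- The fourth can be positive only if $x^+<0$. In that case $|\dot x|>x\ge r/2$, so $|\Phi|=|\alpha|r\lesssim s$. Then (8) gives $|\dot x|\lesssim s/\sigma$, and $-x^+y^*\le|\dot x|y^*\lesssim sy^*/\sigma$.

This proves (10). □

**Theorem 3.1** *Let $F$ be continuously differentiable and monotone, and let NCP(F) be feasible. Then Algorithm 1 satisfies $\Phi(x^k)\to0$ from every starting point. If the problem is strictly feasible, then $\{x^k\}$ is also bounded.*

**Proof.** In this proof, constants may depend on the problem and on the sequence. Suppose that the decreasing sequence $\delta_k$ has a positive limit. Then $\sigma_k$ is nonincreasing and bounded away from zero. By Lemma 2.1, $\dot z^k$ is bounded.

Fix a feasible $x^*$. Put $V_k=W_{\sigma_k}(z^k-z^*)$ and $T_k=\sum_{l<k}t_l$. By (9),

$$\|z^{k+1}-z^k-t_k\dot z^k\|\le t_k/(1+\|z^k\|).$$

Together with Lemma 3.1 and $\sigma_{k+1}\le\sigma_k$, this gives $V_{k+1}\le V_k+Ct_k$. Monotonicity gives $V_k\ge\frac12\sigma_k\|z^k-z^*\|^2$. Hence $\|z^k\|^2\le C(1+T_k)$.

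Apply the last inequality of Lemma 2.1 to an index with $|\Phi_i|\ge\delta_k/\sqrt n$. We obtain

$$\Delta^k\ge c\,\Phi_i^4/r_i^2\ge c/(1+T_k).$$

By (9), $\sum_kt_k/(1+T_k)$ is finite. Its first $K$ terms sum to at least $\log(1+T_K)$, so $T_k$ is bounded. It follows that $x^k$ converges, that $t_k\to0$, and that $\Delta^k\ge c$.

Since $F$ and $\theta$ are continuously differentiable, we now have, uniformly in $k$ as $t\downarrow0$,

$$\theta(x^k+td^k)=\theta(x^k)-t\Delta^k+o(t),\qquad \kappa_1(t)=o(1). \tag{11}$$

So the trial step $t_k/\beta$ passes both tests of Step 4 for large $k$. This contradiction shows that $\delta_k\to0$.

Finally, let $x^*>0$ and $y^*=F(x^*)>0$. Monotonicity gives

$$(x^k)^Ty^*+(x^*)^Ty^k\le(x^k)^Ty^k+(x^*)^Ty^* .$$

By (2), the left side is at least $c\|z^k\|-C\delta_k$, and $(x^k)^Ty^k\le C\delta_k\|z^k\|$. Since $\delta_k\to0$, the sequence $z^k$ is bounded. □

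For affine $F$, the stepsizes can be bounded below without reference to the matrix.

**Lemma 3.2** *If $F$ is affine and $0<t\le c\sigma$, then $\theta(x+td)\le m(t)+Ct^2\Delta/\sigma^2$.*

**Proof.** Put $\psi_i=\Phi_i+th_i$, and let $B_i$ be given by Lemma 2.2 with $z'=z_i+t\dot z_i$. Then

$$\theta(x+td)-m(t)=\sum_i\big(\psi_iB_i+\tfrac12B_i^2\big).$$

Suppose first that $t\|\dot z_i\|<r_i/2$. Then $|\psi_i|,B_i\lesssim r_i$. By Lemma 2.2 (b), the $i$th term is at most $Ct^2((u_i^\perp)^T\dot z_i)^2$. By (2) and the definition of $h$, we have $|(u_i^\perp)^T\dot z_i|\lesssim|\alpha_i|\|\dot z_i\|+|h_i|$. So the term is at most $Ct^2\Delta_i/\sigma$, by Lemma 2.1.

Otherwise $|\Phi_i|,|\psi_i|,B_i\lesssim t\|\dot z_i\|$. For $t\le c\sigma$, the second inequality of Lemma 2.1 then gives $\|\dot z_i\|^2\lesssim\Delta_i/\sigma^2$. So the term is at most $Ct^2\Delta_i/\sigma^2$. □

**Theorem 3.2** *There is $\sigma_*\in(0,1]$, depending only on $\varepsilon$, with the following property. Let $F$ be affine and monotone, let $x^*\in S$, and suppose that $\sigma(\cdot)\le\sigma_*$. Put $R_0=\|(x^0,F(x^0))\|+\|(x^*,F(x^*))\|$. For $0<\bar\delta<\delta_0$, Algorithm 1 reaches $\delta_k\le\bar\delta$ within*

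$$C\,\frac{R_0^2}{\bar\delta^{\,2}\,\sigma(\bar\delta^{\,2}/2)^3}\Big(1+\log\frac{\delta_0}{\bar\delta}\Big)$$

*iterations, where $C$ depends only on $\varepsilon$, $\rho$ and $\beta$.*

**Proof.** Lemma 3.2 gives $t_k\gtrsim\sigma_k^2$. Choose $\sigma_*$ so that the term $C\sigma^2\|\dot z\|^2$ in Lemma 3.1 is at most $\frac\sigma4\|\dot z\|^2$. By (5), $\delta^2\lesssim\Delta+\sigma^2\|\dot z\|^2$. Apply the arithmetic–geometric mean inequality to

$$\frac{R_0\sqrt\Delta}{\sigma^{3/2}}=\frac{\delta}{\sqrt\sigma}\cdot\frac{R_0\sqrt\Delta}{\sigma\delta}.$$

With $V_k$ as in the preceding proof, Lemma 3.1 then yields

$$V_{k+1}\le V_k-c\,\frac{t_k\delta_k^2}{\sigma_k}+C\,\frac{t_k\Delta^k}{\sigma_k}+C\,\frac{R_0^2}{\sigma_k^2}\,\frac{t_k\Delta^k}{\delta_k^2}.$$

Suppose that $\delta_K>\bar\delta$, and put $\underline\sigma=\sigma(\bar\delta^{\,2}/2)$. By (9),

$$\sum_{k<K}t_k\Delta^k\lesssim\delta_0^2\lesssim R_0^2,\qquad \sum_{k<K}\frac{t_k\Delta^k}{\delta_k^2}\lesssim\log\frac{\delta_0}{\bar\delta}.$$

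Since $V_0\lesssim R_0^2$ and $V_K\ge0$, summation gives $K\underline\sigma\,\bar\delta^{\,2}\lesssim R_0^2\,\underline\sigma^{-2}(1+\log(\delta_0/\bar\delta))$. □

## 4. Superlinear convergence without regularity

We now change the stepsize rule in two ways. The first trial step is slightly less than one. If it is rejected, we continue along the direction until the merit function departs measurably from its model. For a parameter $\eta$ and for $0<t<1$, put

$$\kappa_2(t)=\frac{\theta(x+td)-m(t)}{\eta\,m(t)\,\big(1-m(t)/\theta(x)\big)},\qquad \kappa(t)=\max\{\kappa_1(t),\kappa_2(t)\}.$$

By (7), the denominator is positive, and it is at least $\eta t\Delta/8$ for $t\le\frac12$. Thus $\kappa$ is continuous on $(0,1)$ and tends to zero as $t\downarrow0$.

**Algorithm 2.**

Step 1: Choose $x^0\in R^n$, $q\in(0,1)$ and $\eta\in(0,\frac12)$. Put $k=\ell=0$.

Step 2: Stop if $x^k\in S$.

Step 3: Compute a modified Newton direction $d^k$ at $x^k$, and put $\gamma_k=\frac12(\delta_k/\delta_\ell)^q$.

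Step 4: If $\kappa(1-\gamma_k)\le1$, put $t_k=1-\gamma_k$. Otherwise find $t_k\in(0,1-\gamma_k)$ with $\frac12\le\kappa(t_k)\le1$, and put $\ell=k+1$.

Step 5: Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 2.

In the second case of Step 4, bisection finds $t_k$ after finitely many evaluations of $F$. We then say that step $k$ is *shortened* and that $k+1$ is a *restart*. With $\mu_k=m(t_k)/\theta(x^k)$, every step satisfies

$$\delta_{k+1}^2/\delta_k^2\le\mu_k\big(1+\eta(1-\mu_k)\big)\le\mu_k^{1-\eta}. \tag{12}$$

**Theorem 4.1** *Theorems 3.1 and 3.2 hold for Algorithm 2, with the constant in Theorem 3.2 depending only on $\varepsilon$ and $\eta$.*

**Proof.** By (7) and (12), $\theta(x^k)-\theta(x^{k+1})\ge\frac12(1-\eta)t_k\Delta^k$. So (9) holds.

The two proofs used the stepsize rule only through (9) and through lower bounds on $t_k$. In Algorithm 2, either $t_k\ge\frac12$ or $\kappa(t_k)\ge\frac12$. In the situation of (11), $\kappa(t)\to0$ uniformly in $k$, which excludes $t_k\to0$. For affine $F$, Lemma 3.2 gives $\kappa(t)\lesssim t/\sigma^2$ when $t\le c\sigma$, and hence $t_k\gtrsim\sigma_k^2$. □

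The following assumption is in force for the rest of this section.

**Assumption 4.1** *The mapping $F$ is monotone, $S\ne\emptyset$, and $\sigma(s)\asymp s^p$ as $s\downarrow0$. One of the following holds.*

**(i)** *$F$ is affine and $0<p<1$.*

**(ii)** *$F'$ is locally Lipschitz, $0<p<\frac13$, and $\{x^k\}$ has an accumulation point $\bar x$ near which $\operatorname{dist}(x,S)\le C\|\Phi(x)\|$.*

From now on, constants may depend on the problem and on the sequence, but not on $k$. We already know that $\delta_k\to0$, so $\bar x\in S$ in case (ii). We call a point $x$ *close* if $\delta$ is sufficiently small in case (i), or if $\|x-\bar x\|$ is sufficiently small in case (ii).

**Lemma 4.1** *If $x$ is close, there is $\tilde x\in S$ with $\|x-\tilde x\|\lesssim\delta$ such that $F_i(\tilde x)=0$ when $a_i\le b_i$, and $\tilde x_i=0$ when $a_i>b_i$.*

**Proof.** Let $I=\{i: a_i\le b_i\}$, and let $J$ be its complement. There are finitely many such partitions. We use Hoffman's bound [10]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system.

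In case (i), (2) shows that $x$ violates the system

$$\xi\ge0,\quad F(\xi)\ge0,\quad F_I(\xi)=0,\quad\xi_J=0$$

by $O(\delta)$. By Farkas' lemma, the violation of an inconsistent linear system is bounded away from zero. So this system is consistent for small $\delta$, and Hoffman's bound applies.

In case (ii), we first show that $S$ is polyhedral near $\bar x$. For $\xi,\xi'\in S$, monotonicity gives $\xi^TF(\xi')=(\xi')^TF(\xi)=0$. Let $(\xi_s,y_s)$ be a convex combination of $(\xi,F(\xi))$ and $(\xi',F(\xi'))$. Since $(\xi-\xi')^T(F(\xi)-F(\xi'))=0$, averaging two monotonicity inequalities gives

$$(v-\xi_s)^T(F(v)-y_s)\ge0\quad\text{for all }v\in R^n.$$

Letting $v$ tend to $\xi_s$ from every direction, we find $F(\xi_s)=y_s$. Thus $S$ is convex, and $F$ agrees on $S$ with an affine map $\Psi$ defined on the affine hull $\operatorname{aff}S$. For each $i$, either $\xi_i$ or $\Psi_i(\xi)$ vanishes identically on $\operatorname{aff}S$. Define the polyhedron

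$$\Pi=\{\xi\in\operatorname{aff}S:\ \xi\ge0,\ \Psi(\xi)\ge0\}\supseteq S .$$

Let $\xi\in\Pi$ be near $\bar x$, let $\xi^0$ be its projection onto $S$, and put $\xi^s=\xi^0+s(\xi-\xi^0)\in\Pi$. The derivatives of $F$ and $\Psi$ at $\xi^0$ agree on $S-\xi^0$, and hence on its span. So $F(\xi^s)=\Psi(\xi^s)+o(s)$, which gives $\Phi(\xi^s)=o(s)$ as $s\downarrow0$. But $\operatorname{dist}(\xi^s,S)=s\|\xi-\xi^0\|$, so the error bound forces $\xi=\xi^0$. Therefore $S$ and $\Pi$ coincide near $\bar x$.

For close $x$, the polyhedron $\{\xi\in\Pi:\Psi_I(\xi)=0,\ \xi_J=0\}$ contains $\bar x$. The projection of $x$ onto $S$ lies within $O(\delta)$ of $x$. By (2), it violates the constraints of this polyhedron by $O(\delta)$. Hoffman's bound now supplies $\tilde x$. □

**Lemma 4.2** *If $x$ is close, then $\|\dot z\|\lesssim\delta^{1-p}$, $\|g\|\lesssim\delta^{1+p}$ and $\Delta\ge\frac12\delta^2$.*

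**Proof.** Take $\tilde x$ from Lemma 4.1. Put $\xi=x+d-\tilde x$, $\zeta=F'(x)\xi$, $P=a+\bar a$ and $Q=b+\bar b$. By (1), (3) and Taylor's formula,

$$P_i\xi_i+Q_i\zeta_i=-a_i\tilde x_i-b_iF_i(\tilde x)+O(\sigma\delta+\delta^2).$$

If $a_i\le b_i$, then $F_i(\tilde x)=0$ and $a_i\tilde x_i\lesssim\alpha_i^2(r_i+\delta)\lesssim|\alpha_i|\delta$. Since $\sigma\asymp\delta^{2p}$, the right side is $O((|\alpha_i|+\sqrt\sigma)\delta)$ for every $i$. By (1) and (4), $P_iQ_i\ge\frac12\alpha_i^2+\sigma$. Consequently,

$$\delta^2\gtrsim\sum_i\frac{(P_i\xi_i+Q_i\zeta_i)^2}{P_iQ_i}=\sum_i\Big(\frac{P_i}{Q_i}\xi_i^2+\frac{Q_i}{P_i}\zeta_i^2\Big)+2\xi^T\zeta\gtrsim\sigma\|(\xi,\zeta)\|^2 .$$

Since $\dot z=(\xi,\zeta)+O(\delta)$, the first bound follows. The second follows from (5), and the third from $\Delta=\delta^2-\Phi^Tg$. □

**Theorem 4.2** *Under Assumption 4.1, the sequence generated by Algorithm 1 or Algorithm 2 converges to a solution $\bar x$, and $\|x^k-\bar x\|\lesssim\delta_k^{1-p}$.*

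**Proof.** If $x^k$ is close, then (9) and Lemma 4.2 give $\delta_k-\delta_{k+1}\gtrsim t_k\delta_k$. By concavity, for each fixed $\nu\in(0,1]$,

$$t_k\delta_k^\nu\lesssim\delta_k^\nu-\delta_{k+1}^\nu . \tag{13}$$

In particular, $\|x^{k+1}-x^k\|\lesssim\delta_k^{1-p}-\delta_{k+1}^{1-p}$. In case (i), all late iterates are close. In case (ii), this inequality and induction show that all iterates after one sufficiently near $\bar x$ are close. Summation completes the proof. □

We now restrict attention to Algorithm 2 and to large $k$. Put

$$f_k=\delta_k^{1+p},\qquad \lambda_k=t_k/(1-t_k).$$

In the next three lemmas we omit $k$ and use primes for values at $x^{k+1}$. Define $\hat z=(\hat x,\hat y)$ by

$$z'=(1-t)z+t\hat z .$$

In case (i), $\hat z=z+\dot z$. In case (ii), the difference is $O(\|d\|^2)=O(\delta^{2-2p})$, and $p<\frac13$. In both cases,

$$\hat z=z+\dot z+o(f). \tag{14}$$

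**Lemma 4.3** *For every $i$,*

$$|a_i\hat x_i|+|b_i\hat y_i|\lesssim f,\qquad |a_i\hat x_i+b_i\hat y_i|\le C\sigma\|\dot z_i\|+o(f).$$

*In particular, $\alpha_i^2\|\hat z_i\|\lesssim f$, and $|\hat y_i|\lesssim f$ if $a_i\le b_i$.*

**Proof.** The second estimate follows from (5) and (14). For the first, put $\bar y=F(\bar x)$, $M=F'(\bar x)$ and $\xi=x+d-\bar x$. By Lemma 4.2 and Theorem 4.2, $\hat x=\bar x+\xi$ and $\hat y=\bar y+M\xi+o(f)$. With $P$ and $Q$ as before, (1) and (3) give

$$P_i\xi_i+Q_i(M\xi)_i=\bar a_i(x_i-\bar x_i)+\bar b_i(y_i-\bar y_i)-a_i\bar x_i-b_i\bar y_i+o(f).$$

The first two terms on the right are $O(\sigma\delta^{1-p})=O(f)$. If $\bar x_i>0$, then $a_i\asymp\Phi_i^2/r_i^2=O(\delta^2)$. So $a_i\bar x_i=O(f)$, and likewise $b_i\bar y_i=O(f)$.

Divide the $i$th equation by $\max\{P_i,Q_i\}\asymp1$ and apply Lemma 2.3. This gives $|P_i\xi_i|+|Q_i(M\xi)_i|\lesssim f$, and the first estimate follows. □

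Define

$$\omega_i=r_i-\max\{x_i,y_i\}=\min\{a_i,b_i\}\,r_i\asymp\alpha_i\Phi_i .$$

The next lemma shows that neither $\Phi_i$ nor $\omega_i$ can decrease much faster than by the factor $1-t$. We write $B_i$ for the quantity of Lemma 2.2 at the point $z_i'$.

**Lemma 4.4** *For every $i$,*

$$\Phi_i'\ge(1-t)\Phi_i-Ctf,\qquad \omega_i'\ge(1-t)\omega_i-Ctf .$$

**Proof.** The first inequality follows from Lemma 4.3 and

$$\Phi_i'=(1-t)\Phi_i-t(a_i\hat x_i+b_i\hat y_i)+B_i . \tag{15}$$

For the second, let $a_i\le b_i$. Then

$$r_i'-x_i'=B_i+(1-t)\omega_i+t\big((1-b_i)\hat y_i-a_i\hat x_i\big)\ge B_i+(1-t)\omega_i-Ctf . \tag{16}$$

If $\omega_i=0$, there is nothing more to prove. Otherwise $\|\hat z_i\|\lesssim fr_i/\omega_i$, and so

$$r_i'-y_i'\ge(1-t)b_ir_i-2t\|\hat z_i\|\ge\frac{b_ir_i}{\omega_i}\big((1-t)\omega_i-Ctf\big).$$

Since $b_ir_i\ge\omega_i$ and $r_i'-y_i'\ge0$, the result follows. □

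From here on we assume that $q+2\eta<p$. Every shortened step can then be attributed to one index.

**Lemma 4.5** *At each shortened step with $k$ large, there is an index $j$, called the blocking index, such that*

$$\alpha_j=o(1),\qquad \omega_j\lesssim\lambda f,\qquad (\alpha_j')^2\Phi_j'\gtrsim f' .$$

**Proof.** Since $z^k$ is bounded and $d^k\to0$, we have $\kappa_1(t)=o(1)$. Hence $\frac12\le\kappa_2(t)\le1$. Put $\psi=\Phi+th$. By Lemma 4.2, $\psi=(1-t)\Phi+O(tf)$. By (7),

$$\delta'\ge\|\psi\|\ge(1-t)\delta\ge\gamma\delta\gtrsim\delta^{1+q},$$

so $f=o(\delta')$. Moreover, (7) and Lemma 4.2 give $1-\mu_k\ge t/2$, and (12) gives $\delta'^2\le2\|\psi\|^2$. Thus $\kappa_2(t)\ge\frac12$ implies $\delta'^2-\|\psi\|^2\gtrsim t\delta'^2$. Choose $j$ with

$$\Phi_j'^2-\psi_j^2\gtrsim t\delta'^2 . \tag{17}$$

By (15), $\Phi_j'=\psi_j+B_j+O(tf)$. The left side of (17) is at most $2\Phi_j'(\Phi_j'-\psi_j)=2\Phi_j'B_j+o(t\delta'^2)$. Therefore

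$$\Phi_j'B_j\gtrsim t\delta'^2,\qquad \Phi_j'>0,\qquad B_j\gtrsim t\delta' . \tag{18}$$

We drop the subscript $j$ and assume that $a\le b$.

By Lemma 2.2 (a), $B\le2t\|\hat z\|$, so $\|\hat z\|\gtrsim\delta'$. Lemma 4.3 gives $\alpha^2\lesssim f/\delta'=o(1)$. This is the first assertion.

Next we claim that

$$t\|\hat z\|\ge(1-t)r/2 . \tag{19}$$

Otherwise, Lemma 2.2 (b) and (2) would give

$$B\lesssim\frac{t^2(a\hat x^2+\hat y^2)}{(1-t)r}\lesssim t(a|\hat x|+|\hat y|)\lesssim tf,$$

contrary to (18). By (19), $\omega=ar\le2\lambda a\|\hat z\|\lesssim\lambda f$. This is the second assertion.

For the third, note that (17) and (18) give $\Phi'\ge|\psi|$ and $\Phi'\gtrsim\sqrt t\,\delta'$. By (2),

$$|y'|\lesssim(1-t)|\Phi|+tf\lesssim|\psi|+tf\lesssim\Phi' .$$

Hence $|1-b'|\lesssim\alpha'$. If $b'\le\frac12$, this gives $\alpha'\gtrsim1$, and then $b'\gtrsim1$ by (1). So $b'\gtrsim1$ in every case, and $a'\asymp\alpha'^2$.

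Suppose that $t\ge\frac14$. By (16) and (18),

$$\alpha'\Phi'\asymp a'r'=r'-x'\gtrsim\delta' .$$

It follows that $\alpha'\gtrsim1$ and $\Phi'\gtrsim\delta'\ge f'$, as required.

Suppose that $t<\frac14$. Then (19) gives $\|\hat z\|\ge\frac32r$. Hence $\|\hat z\|\le3\|\hat z-z\|\lesssim\delta^{1-p}$. By Lemma 2.2 (a),

$$B\le t\big((a-a')\hat x+(b-b')\hat y\big)\lesssim t(a'\delta^{1-p}+f).$$

Combining this with (18), $f=o(\delta')$ and $\delta'\ge\frac34\delta$, we get $a'\Phi'\gtrsim\delta^{1+p}\ge f'$. □

To add up the losses in Lemma 4.4, define

$$\pi_k=\prod_{l<k}(1-t_l),\qquad s_k=f_k/\pi_k,\qquad E_k=\sum_{l\ge k}\lambda_ls_l .$$

Every $t_l$ is less than one, so $\pi_k>0$. For large $k$ and all $l\ge k$, Lemma 4.4 gives

$$\frac{\Phi_i^l}{\pi_l}\ge\frac{\Phi_i^k}{\pi_k}-CE_k,\qquad \frac{\omega_i^l}{\pi_l}\ge\frac{\omega_i^k}{\pi_k}-CE_k . \tag{20}$$

**Lemma 4.6** *For every large restart $\ell$ and all $k\ge\ell$,*

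$$s_k\lesssim s_\ell\,(\delta_k/\delta_\ell)^{p-2\eta},\qquad E_k\lesssim s_\ell\,(\delta_k/\delta_\ell)^{p-q-2\eta}.$$

*The constants are independent of $\ell$ and $k$.*

**Proof.** The residuals decrease, so for all $l\ge\ell$,

$$\gamma_l\ge\tfrac12(\delta_l/\delta_\ell)^q,\qquad \lambda_l\le2t_l(\delta_\ell/\delta_l)^q . \tag{21}$$

By (13), $\sum_{l\ge\ell}\lambda_l\delta_l^p\lesssim\delta_\ell^p$. Since $1/(1-\eta)\le1+2\eta$, inequality (12) and Lemma 4.2 give

$$(\delta_{l+1}/\delta_l)^{1+2\eta}\le\sqrt{\mu_l}\le(1-t_l)(1+C\lambda_l\delta_l^p).$$

Multiplying these inequalities yields $(\delta_k/\delta_\ell)^{1+2\eta}\lesssim\pi_k/\pi_\ell$. This is the bound on $s_k$. The bound on $E_k$ follows from it, from (21), and from (13) with $\nu=p-q-2\eta$. □

We can now prove the main result.

**Theorem 4.3** *Let Assumption 4.1 hold, and let $q+2\eta<p$. Then Algorithm 2 shortens only finitely many steps. The iterates converge to a solution $\bar x$, and*

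$$\|\Phi(x^{k+1})\|=O\big(\|\Phi(x^k)\|^{1+q}\big),\qquad \operatorname{dist}(x^{k+1},S)=O\big(\operatorname{dist}(x^k,S)^{1+q}\big).$$

*The convergence $x^k\to\bar x$ has R-order at least $1+q$.*

**Proof.** Suppose that there are infinitely many restarts. By Lemma 4.6, $s_k\to0$ and $E_k\to0$. For a large restart $\ell$, let $j(\ell)$ be the blocking index of step $\ell-1$. After discarding finitely many restarts, we may assume that each index occurring as $j(\ell)$ does so infinitely often.

*Step 1: a recurring index must lose its residual.* Let $j$ be such an index. At the steps $l$ that it blocks, Lemma 4.5 gives $\omega_j^l/\pi_l\lesssim\lambda_ls_l\le E_l\to0$. By (20), $\omega_j^k\lesssim\pi_kE_k$ for all large $k$.

At a large restart $\ell$ with $j(\ell)=j$, Lemmas 4.5 and 4.6 therefore give

$$\alpha_j^\ell\Phi_j^\ell\ \lesssim\ f_\ell\ \lesssim\ (\alpha_j^\ell)^2\Phi_j^\ell .$$

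Hence

$$\alpha_j^\ell\asymp1,\qquad \Phi_j^\ell\asymp r_j^\ell\asymp f_\ell . \tag{22}$$

In particular, $\Phi_j^\ell/\pi_\ell\asymp s_\ell\to0$ along these restarts. By (20) again, $\Phi_j^k/\pi_k\lesssim E_k$ for all large $k$.

Combining this with (22) and Lemma 4.6, we find a constant $\vartheta\in(0,1)$ with the following property. For every large restart $\ell$, with $j=j(\ell)$, and every $k\ge\ell$,

$$\delta_k\le\vartheta\delta_\ell\quad\Longrightarrow\quad\frac{\Phi_j^k}{\pi_k}\le\frac12\,\frac{\Phi_j^\ell}{\pi_\ell}. \tag{23}$$

*Step 2: the loss cannot occur within a bounded number of steps.* Fix an integer $N\ge0$. Let $\ell\to\infty$ through the restarts, and write $j=j(\ell)$ and $k=\ell+N$. We claim that, with constants depending on $N$,

$$\frac{\Phi_j^k}{\pi_k}\ge(1-o(1))\frac{\Phi_j^\ell}{\pi_\ell},\qquad r_j^k\lesssim f_\ell,\qquad \pi_k\gtrsim\pi_\ell . \tag{24}$$

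For $N=0$ this follows from (22). Assume it for $N$. By (22) and (23), for large $\ell$,

$$\delta_k>\vartheta\delta_\ell,\qquad \alpha_j^k=\Phi_j^k/r_j^k\gtrsim1 . \tag{25}$$

The first inequality and (21) give $1-t_k\ge\frac12\vartheta^q$, so $\pi_{k+1}\gtrsim\pi_\ell$. The second inequality and Lemma 4.3 give $\|\hat z_j^k\|\lesssim f_\ell$. Hence $r_j^{k+1}\lesssim f_\ell$, and $\|\dot z_j^k\|\lesssim f_\ell$ by (14).

Since $\sigma_k\to0$, the second estimate of Lemma 4.3 now shows that $a_j\hat x_j+b_j\hat y_j=o(f_\ell)$ at step $k$. By (15),

$$\Phi_j^{k+1}\ge(1-t_k)\Phi_j^k-o(f_\ell).$$

Dividing by $\pi_{k+1}$ proves (24) for $N+1$. Thus (24) and (25) hold for every fixed $N$.

*Step 3: contradiction.* By Lemma 4.5, an index satisfies $\alpha_j=o(1)$ at a step that it blocks. So (25) shows that two sufficiently large restarts at distance at most $N$ have different blocking indices. Consequently, at most $n$ of the $N$ steps following a large restart $\ell$ are shortened.

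Each of the other steps has $t_k\ge\frac12$. By (13), it multiplies the residual by at most a fixed number $1-c<1$, independent of $N$. Choose $N$ with $(1-c)^{N-n}\le\vartheta$. Then $\delta_{\ell+N}\le\vartheta\delta_\ell$ for large $\ell$, which contradicts (25).

Hence there are only finitely many restarts. For large $k$ we have $t_k=1-\gamma_k$ with $\gamma_k\asymp\delta_k^q$. By (12) and Lemma 4.2,

$$\delta_{k+1}\le\sqrt{1+\eta}\,\big(\gamma_k\delta_k+\|g^k\|\big)\lesssim\delta_k^{1+q}.$$

Lemma 4.1 and the local Lipschitz continuity of $\Phi$ give $\operatorname{dist}(x^k,S)\asymp\delta_k$. The statement about the R-order follows from Theorem 4.2. □

**Corollary 4.1** *Let $\sigma(s)=\bar\sigma\min\{1,s^p\}$ with $\bar\sigma>0$, and let $q+2\eta<p$. The conclusions of Theorem 4.3 hold from every starting point in each of the following cases.*

**(a)** *$F$ is affine and monotone, $S\ne\emptyset$, and $p<1$.*

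**(b)** *$F$ is monotone with a locally Lipschitz Jacobian, the problem is strictly feasible, a local error bound holds at each solution, and $p<\frac13$.*

**Proof.** Case (a) is Assumption 4.1 (i). In case (b), Theorem 4.1 provides an accumulation point in $S$, so Assumption 4.1 (ii) holds. □

## 5. Concluding remarks

With a suitable stepsize rule, the direction of Yamashita and Fukushima solves every solvable monotone linear complementarity problem at a superlinear rate. Each iteration solves one nonsingular linear system and decreases $\theta$. For instance, Corollary 4.1 (a) applies to $F(x)=(x_1-x_2,\ x_2-x_1,\ x_3)$. Its solutions $(s,s,0)$, $s\ge0$, form an unbounded set, and each of them is degenerate and nonisolated.

The results have the following limits.

- For the original Armijo rule we have proved convergence of the whole sequence under Assumption 4.1, but not a superlinear rate. A unit step can erase the information retained in (20), and we do not know whether this can slow the method down indefinitely.
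- Our rates do not reach order two. The choice $\sigma(s)=0.1\min\{1,s\}$ used in the experiments of [19] corresponds to $p=1$. It is covered by Theorem 3.1, but not by Assumption 4.1.
- The bound of Theorem 3.2 is not a polynomial-time bound, and Theorem 4.3 does not estimate when the last shortened step occurs.

## References

[1] H. Attouch and B.F. Svaiter, "A continuous dynamical Newton-like approach to solving monotone inclusions," *SIAM Journal on Control and Optimization* 49 (2011) 574–598.

[2] R. Behling, A. Fischer, K. Schönefeld and N. Strasdat, "A special complementarity function revisited," *Optimization* 68 (2019) 65–79.

[3] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[4] H. Dan, N. Yamashita and M. Fukushima, "A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions," *Mathematics of Operations Research* 27 (2002) 743–753.

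[5] T. De Luca, F. Facchinei and C. Kanzow, "A semismooth equation approach to the solution of nonlinear complementarity problems," *Mathematical Programming* 75 (1996) 407–439.

[6] C. Ding, F. Feng and X. Li, "Semismooth Newton methods for degenerate polyhedral projection," arXiv:2607.12551, 2026.

[7] F. Facchinei, A. Fischer and M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions," *Mathematical Programming* 146 (2014) 1–36.

[8] A. Fischer, "A special Newton-type optimization method," *Optimization* 24 (1992) 269–284.

[9] A. Fischer, "On the local superlinear convergence of a Newton-type method for LCP under weak conditions," *Optimization Methods and Software* 6 (1995) 83–107.

[10] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[11] Z.-H. Huang, L. Qi and D. Sun, "Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP," *Mathematical Programming* 99 (2004) 423–441.

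[12] H. Jiang, "Global convergence analysis of the generalized Newton and Gauss-Newton methods of the Fischer-Burmeister equation for the complementarity problem," *Mathematics of Operations Research* 24 (1999) 529–543.

[13] C.-p. Lee and S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," arXiv:2602.10470, 2026.

[14] R.D.C. Monteiro and T. Tsuchiya, "Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem," *Mathematics of Operations Research* 21 (1996) 793–814.

[15] M.V. Solodov and B.F. Svaiter, "A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem," *SIAM Journal on Optimization* 10 (2000) 605–625.

[16] J. Stoer, M. Wechs and S. Mizuno, "High order infeasible-interior-point methods for solving sufficient linear complementarity problems," *Mathematics of Operations Research* 23 (1998) 832–862.

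[17] D. Sun, "A regularization Newton method for solving nonlinear complementarity problems," *Applied Mathematics and Optimization* 40 (1999) 315–339.

[18] K. Ueda and N. Yamashita, "Global complexity bound analysis of the Levenberg–Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem," *Journal of Optimization Theory and Applications* 152 (2012) 450–467.

[19] N. Yamashita and M. Fukushima, "Modified Newton methods for solving semismooth reformulations of monotone complementarity problems," Nara Institute of Science and Technology, 1995; published version in *Mathematical Programming* 76 (1997) 469–491. Our references are to the 1995 version.
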